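# The range of the largest eigenvalue of directed networks with given degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest adjacency eigenvalue $\lambda$ of a network is often estimated from its degrees and degree correlations. We determine which values of $\lambda$ these data allow in large directed networks whose degree classes form a fixed, finite, strongly connected pattern, each linked pair of classes carrying a positive fraction of the links. The values become dense in an explicit interval, which depends on the correlations only through which pairs of classes are linked. If in- and out-degrees agree at every node, its lower end is $\exp(\langle d\log d\rangle/\langle d\rangle)$, however assortative the network is. With high probability, a random Markovian network can be rewired to bring $\lambda$ near any point of the interval without changing, to any fixed depth, the tree of neighbors of any node. We also treat random scale-free networks with equal in- and out-degrees, exponent $2<\gamma<3$, and degree cutoff $N^\kappa$, $0<\kappa<1/(\gamma-1)$. There the smallest eigenvalue compatible with the correlations tends to a constant if $\kappa<1/\gamma$, and is asymptotically at least the diverging mean field value if $\kappa>1/\gamma$.

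## I. Introduction

Thresholds for synchronization, percolation and linear stability on a network are governed by the largest eigenvalue $\lambda$ of its adjacency matrix $A$. Restrepo, Ott and Hunt [1] gave three approximations to $\lambda$. The first is the mean field value $\hat\lambda=\langle d^{in}d^{out}\rangle/\langle d\rangle$, where $\langle\cdot\rangle$ averages over the $N$ nodes. The second is $\hat\lambda\rho$, where $\rho$ measures assortativity. The third is the *Markovian approximation* $\lambda_C$, the largest eigenvalue of the matrix

$$d^{out}(z)P(z'|z)=E(z,z')/N_z. \tag{1}$$

Here $N_z$ is the number of nodes in degree class $z$, and the *joint degree matrix* $E(z,z')$ counts the links from class $z$ to class $z'$. All three approximations are functions of $E$.

It is observed in [1] that $\lambda\ge\hat\lambda\rho$ in undirected networks. The same Rayleigh quotient argument gives $\lambda\ge\lambda_C$. So in the undirected case the strength of the correlations guarantees something about $\lambda$, whether or not the network is random. We ask what it guarantees in the directed case: *which values of $\lambda$ are compatible with given degree correlations?* Since [1] names correlations over several links as a possible source of error, we also ask whether the answer changes when these are held at their Markovian values.

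Results for random ensembles, both undirected [2] and directed [3–5], describe typical networks. Studies of assortative rewiring [6,7] follow $\lambda$ as the correlations change. The deterministic results closest to ours are Brualdi's bounds by geometric means of degrees around cycles [8], bounds by walk counts [9], and Parry's variational principle [10]. They do not say which values occur for a prescribed $E$. Stamm *et al.* [11] introduced the neighborhood-preserving rewiring that we use. They showed that it preserves eigenvector centrality once the depth is large enough for the given network. We have not found our question treated in this literature.

For a fixed, finite, strongly connected pattern of classes, Theorem 1 gives the range of $\lambda$ in large networks that use each linked pair of classes with positive frequency. Its bounds follow from the ideas of [8,10]. Our contribution is to show that every value between them is approached, with $E$ held exactly fixed. Given the degree distribution, the sizes of the nonzero $P(z'|z)$ thus place no restriction on $\lambda$. For random Markovian networks, neither do the neighborhood trees of any fixed depth. Theorem 2 shows that expansion, together with large depth, approximately restores $\lambda\ge\lambda_C$.

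In undirected scale-free networks with $2<\gamma<3$, the eigenvalue diverges whatever the correlations [12]. For random directed ones with $d^{in}=d^{out}$, Theorem 3 shows that $E$ forces divergence when the cutoff exponent is above $1/\gamma$, and does not when it is below.

Section II describes the data that we hold fixed. Section III determines the range of $\lambda$, and Sec. IV treats scale-free networks.

## II. Degree correlations and local structure

### A. Patterns

Networks are finite and directed, and $A_{ij}$ counts the links from $i$ to $j$. A network is *simple* if it has no loops or parallel links.

A *pattern* $\Gamma$ is a finite strongly connected directed graph, with loops allowed. We call its vertices *classes* and its edges *arcs*. Each class $z$ has positive integer degrees $d^{in}(z)$ and $d^{out}(z)$, all at most $\Delta$. As in [1], different classes may have the same degrees.

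A network is *admissible* if each node $i$ has a class $z_i$ and the degrees of that class, and each link follows an arc. We assume throughout that some admissible network uses every arc.

In a *partial* network the degrees may fall short, and the missing link ends are *free stubs*. Every partial network can be completed to an admissible one. Indeed, let $N_z$ and $E$ come from a network using every arc, and let $q$ be large. Add nodes until class $z$ has $qN_z$ of them. Then join free stubs until each arc carries $qE(z,z')$ links. This uses every stub.

The *mean point* of a closed walk $z_1,\dots,z_k$ in $\Gamma$ is

$$(a,b)=\frac1k\sum_{t=1}^k\bigl(\log d^{in}(z_t),\ \log d^{out}(z_t)\bigr).$$

Let $K$ be the convex hull of the mean points of the cycles. Since $\Gamma$ is strongly connected, mean points of closed walks are dense in $K$. A *circulation* is a nonnegative weighting of links with equal inflow and outflow at each node. Circulations decompose into cycles, so the average of $(\log d^{in},\log d^{out})$ under a circulation on an admissible network lies in $K$.

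We call $\Gamma$ *balanced* if $a=b$ throughout $K$.

**Lemma 1.** *If $\Gamma$ is not balanced, $K$ contains points with $a<b$ and points with $a>b$. If $\Gamma$ is balanced, there are positive rationals $h(z)$, unique up to a factor, such that on every arc $z\to z'$*

$$h(z)/d^{out}(z)=h(z')/d^{in}(z'). \tag{2}$$

*Proof.* Suppose that $K$ lies on one side of the diagonal. Reversing all directions if necessary, assume $a\ge b$. Give the arc $z\to z'$ the weight $d^{in}(z')/d^{out}(z)$. The product of the weights around any cycle is at least 1. Let $h(z)$ be the least product along a walk from a fixed class to $z$. Then (2) holds with $\ge$ in place of equality.

Sum this inequality over the links of a network that uses every arc. Both sides give $\sum_i h(z_i)$, so equality holds on every arc. Hence $\Gamma$ is balanced. Uniqueness follows from connectivity. ∎

The main balanced example is $d^{in}=d^{out}=d$, with $h=d$.

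### B. Views and twins

The *view* of node $i$ is defined by color refinement. Put $w_0(i)=z_i$. Let $w_{t+1}(i)$ consist of $w_t(i)$, the multiset of $w_t(j)$ over links $i\to j$, and the multiset of $w_t(j)$ over links $j\to i$. Thus $w_r(i)$ is the tree of neighbors of $i$, unfolded to depth $r$.

Fix $r\ge1$. Two admissible networks on the same nodes are *$r$-twins* if each node has the same $w_r$ in both. Twins have the same $E$, $\hat\lambda$, $\rho$ and $\lambda_C$. They also have the same number of walks of each length up to $r$ into and out of each node.

Let $\mathcal V$ be the finite set of depth-$r$ views that occur in admissible networks. The *census* $\nu(G)\in\mathbb Z^{\mathcal V}$ counts the nodes with each view, and $\nu(G)/N$ is the *frequency vector*.

The *color* of a link $i\to j$ is $(w_{r-1}(i),w_{r-1}(j))$. A view determines the colors of the node's stubs. Conversely, assign views from $\mathcal V$ to some nodes, and pair all out-stubs with all in-stubs, respecting colors. By induction on $t\le r$, every node then has its assigned $w_t$ (compare [11]). So the censuses are exactly the nonnegative integer points of the rational subspace

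$$\mathcal L=\{\nu\in\mathbb R^{\mathcal V}:\ \text{each color has as many out-stubs as in-stubs}\}.$$

An admissible network is *$\delta$-generic* if every view in $\mathcal V$ occurs at $\delta N$ or more nodes. This is the typical situation. Let $E$ be the matrix of an admissible network, with $E(z,z')\ge cN$ on every arc for a fixed $c>0$. The *random Markovian network* is a uniformly random pairing of stubs with this matrix. Expose the depth-$r$ neighborhoods of two nodes link by link. Up to an error $O(1/N)$ they are independent random trees, in which each permitted choice of a neighboring class has probability bounded below. By Chebyshev's inequality, the network is $\delta$-generic with high probability, for some $\delta=\delta(\Gamma,r,c)>0$.

We shall also use *lifts* [13]. Given integer shifts $\omega_e$ on the links $e=i\to j$ of $H$, take the nodes $(i,t)$, $t\in\mathbb Z_k$, and the links

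$$(i,t)\to(j,t+\omega_e). \tag{3}$$

We call $t$ the *layer*. Node $(i,t)$ has the same view and the same walk counts as $i$. Lifting therefore preserves the frequency vector and $\lambda$. If the shifts are distinct and nonzero modulo $k$, the lift is simple. The lift with $\omega\equiv1$ is the *ring* $H\times C_k$.

## III. Range of the largest eigenvalue

### A. Formulation

Define $\lambda_+$ by

$$\log\lambda_+=\max_{(a,b)\in K}\min(a,b). \tag{4}$$

Define $\lambda_-$ by

$$\log\lambda_-=\begin{cases}\langle h\log d^{out}\rangle/\langle h\rangle, & \Gamma\text{ balanced},\\[4pt] \max\Bigl\{\min\limits_{K\cap\{a\le b\}}a,\ \ \min\limits_{K\cap\{b\le a\}}b\Bigr\}, & \text{otherwise}.\end{cases} \tag{5}$$

These numbers depend only on $\Gamma$ and, in the balanced case, on the degree distribution.

**Theorem 1.** *Let $\Gamma$ be a pattern as in Sec. II A.*

*(a) Every admissible network satisfies $\lambda_-\le\lambda\le\lambda_+$.*

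*(b) Given $r\ge1$ and $\delta,\epsilon>0$, there is an $N_0$ with the following property. For every $\delta$-generic network $G$ with $N\ge N_0$ nodes and every $x\in[\lambda_-,\lambda_+]$, some simple, strongly connected $r$-twin of $G$ has $|\lambda-x|\le\epsilon$.*

By Sec. II B, for large $N$ every admissible $E$ with at least $cN$ links on each arc belongs to a generic network. The theorem thus gives the range of $\lambda$ for every such $E$.

For example, let $d^{in}=d^{out}\in\{2,20\}$, with half of the stubs in each class. Let 99% of the links stay within their class. Then $\lambda_C\approx19.8$, but the range is $[\sqrt{40},20]$. Its lower end is the eigenvalue of the perfectly disassortative network. For an unbalanced example, take the degree pairs $(1,2)$ and $(2,1)$ with all four arcs. The range is $[1,\sqrt2]$.

Two standard facts are used below. If $u>0$ and $Au\le yu$, then $\lambda\le y$. If $\lambda<y$, then $u=(yI-A)^{-1}\mathbf 1$ is positive and $Au=yu-\mathbf 1$.

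### B. The bounds

We prove part (a). Restrict $A$ to a strong component with eigenvalue $\lambda$. Let $u,v$ be its positive right and left eigenvectors, with $\sum u_iv_i=1$. The weights $\mu_e=v_iu_j/\lambda$ on its links $e=i\to j$ form a circulation of total weight 1 [10]. By Jensen's inequality,

$$\sum_e\mu_e\log\frac{\lambda u_i}{u_jd_i^{out}}\le\log\sum_e\frac{u_iv_i}{d_i^{out}}\le0.$$

The terms in $\log u$ cancel, so $\log\lambda$ is at most the $\mu$-average of $\log d^{out}$. Reversing the links gives the same bound for $d^{in}$, with the same $\mu$. Hence $\lambda\le\lambda_+$. Decomposing $\mu$ into cycles also recovers Brualdi's bound [8], valid for any network with a cycle:

$$\lambda\le\max_{\text{cycles }C}\Bigl(\prod_{i\in C}d_i^{out}\Bigr)^{1/|C|}. \tag{6}$$

For the lower bound, take a strong component that no link leaves. Let $u$ be its positive eigenvector and $\pi$ the stationary distribution of its simple random walk. The arithmetic–geometric mean inequality gives

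$$\log\lambda+\log u_i\ge\log d_i^{out}+\frac1{d_i^{out}}\sum_jA_{ij}\log u_j .$$

Averaging over $\pi$, we find $\log\lambda\ge b$, where $(a,b)\in K$ is the $\pi$-average of $(\log d^{in},\log d^{out})$. Moreover, summing over the links of the component,

$$b-a=\sum_e\frac{\pi_i}{d_i^{out}}\log\frac{\pi_j/d_j^{in}}{\pi_i/d_i^{out}}\le\log\sum_e\frac{\pi_j}{d_j^{in}}\le0 .$$

This and the reversed argument settle the unbalanced case.

In the balanced case, (2) defines a positive circulation. Every link then lies on a cycle, so no link leaves any strong component, and $\pi\propto h$ on each of them. Averaging $\log\lambda\ge b$ over the components gives (5). In particular, for any network with $d^{in}=d^{out}=d\ge1$,

$$\lambda\ge\exp\bigl(\langle d\log d\rangle/\langle d\rangle\bigr). \tag{7}$$

### C. Two constructions

Suppose we have some free out-stubs of class $z$ and an arc $z\to z'$. To *advance* them is to join them to a layer of new nodes of class $z'$, filling all the in-stubs of these nodes. This leaves $d^{out}(z')/d^{in}(z')$ times as many free out-stubs, now of class $z'$. We allow rational numbers of nodes and stubs, and clear denominators at the end by multiplying all amounts by one integer.

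Let $z_1,\dots,z_k$ be a closed walk with $a\le b$. Start with $n$ nodes of class $z_1$, and advance their out-stubs along the walk as far as $z_k$. There are now $n\,d^{in}(z_1)e^{k(b-a)}$ free out-stubs. Use $n\,d^{in}(z_1)$ of them to fill the in-stubs of the first layer.

We call the result a *source piece*. It has no free in-stubs, and it has free out-stubs if $a<b$. Exactly $e^{ka}$ walks of length $k$ end at each node, so its eigenvalue is $e^a$. Reversing directions, a closed walk with $b\le a$ gives a *sink piece* with eigenvalue $e^b$.

**Lemma 2.** *Let $G$ be admissible and $y>\lambda_-(G)$. There are simple admissible networks with $\lambda<y$ whose frequency vectors are arbitrarily close to that of $G$.*

*Proof.* Given shifts $\omega$, put $W=\max|\omega_e|$. The *strip* has the nodes $(i,t)$, $1\le t\le L$, and those links (3) whose two ends exist. We exploit the sensitivity of nonsymmetric matrices to such open boundaries, familiar from [14].

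The free stubs lie within $W$ layers of the two ends. For large $L$, their numbers in each class do not depend on $L$. We shall close off a fixed number of copies of the strip with a fixed number of additional nodes, keeping $\lambda<y$. All but boundedly many nodes then have the views of their originals in $G$. It remains only to take $L$ large and pass to a simple lift.

*Unbalanced case.* Take $\omega\equiv1$, so that the strip is acyclic. By Lemma 1 and convexity, $K\cap\{a<b\}$ is dense in $K\cap\{a\le b\}$. Hence some closed walk has $a<b$ and $a<\log y$.

For each class $z'$ with free in-stubs in the strip, take a source piece of this walk. Advance its free out-stubs to a class that has an arc to $z'$. Scale the piece so that the numbers of stubs agree, and join them. Treat the free out-stubs of the strip symmetrically, using sink pieces with $b<a$ and $b<\log y$. Every cycle lies in a source or sink piece, so $\lambda<y$.

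*Balanced case.* Give an out-stub of class $z$ the *value* $h(z)/d^{out}(z)$, and an in-stub the value $h(z)/d^{in}(z)$. By (2), the two stubs of a link $e$ have a common value $g_e$, and advancing preserves total value.

Fix $y'$ with $\lambda_-<y'<y$. By (5), the vector with entries $\xi_e=\log\lambda_--\log d_i^{out}$, for $e=i\to j$, lies in the rational hyperplane $\sum g_e\xi_e=0$. Approximate it by a rational point of this hyperplane. We obtain $\theta>0$ and integers $\omega_e$ with

$$\sum_eg_e\omega_e=0,\qquad \log(d_i^{out}/y')\le-\theta\omega_e . \tag{8}$$

Use these shifts. At the upper end of the strip, a link with $\omega_e>0$ leaves $\omega_e$ free out-stubs, and a link with $\omega_e<0$ leaves $|\omega_e|$ free in-stubs. By (8), the free out-stubs and in-stubs at this end have equal total value. The same holds at the lower end. This is what allows each end to be closed by itself.

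At each end, divide the out-stubs and the in-stubs into portions, each of a single class, that are matched in pairs of equal value. Advance each portion of out-stubs along a walk to a class with an arc to the class of its partner. The two portions now have equally many stubs, and we join them.

Since $\log\lambda_-$ is an average under a circulation, some cycle of $\Gamma$ has $b\le\log\lambda_-<\log y'$. Let each of the walks wind around this cycle so often that the sum of $\log(d^{out}/y')$ over its new layers is at most $-\theta W-\log\Delta$.

Every cycle of the resulting network meets a strip. Split it into steps from one strip node $(i,t)$ to the next, $(j,t')$. In each step, the sum of $\log(d^{out}/y')$ over $(i,t)$ and any added nodes is at most $-\theta(t'-t)$. For a strip link this is (8). For a step through added nodes it holds because $|t'-t|\le W$. These bounds sum to zero around the cycle, so $\lambda\le y'$ by (6). ∎

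The second construction will bound the eigenvalue of a twin from below.

**Lemma 3.** *Let $1<x_1<x_2$ and $x_1<\lambda_+$. Some admissible network has a simple, strongly connected subnetwork $X$ with $x_1<\lambda(X)<x_2$, with at least one free in-stub and one free out-stub.*

*Proof.* Some closed walk has $\min(a,b)>\log x_1$. Complete its source or sink piece and take a simple lift. This gives an admissible $H$ with $\lambda(H)>x_1$. In a strong component with eigenvalue $\lambda(H)$, choose a node $i$ and a cycle through it, of length $p$.

In the ring $H\times C_{(s+t)p}$, let $X$ consist of all walks of length $sp$ from $(i,0)$ to $(i,sp)$, together with the single path back to $(i,0)$ that follows the cycle $t$ times. Then

$$\lambda(X)^{(s+t)p}=(A_H^{sp})_{ii}.$$

By the Perron–Frobenius theorem, $[(A_H^{sp})_{ii}]^{1/(sp)}\to\lambda(H)$. Letting $s,t\to\infty$ in a suitable ratio, we can make $\lambda(X)$ tend to any point of $[1,\lambda(H)]$.

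As $\lambda(H)>1$, the component is not just the chosen cycle. So some node of the cycle has a second out-link, and some node has a second in-link. The single path therefore has free stubs of both kinds. ∎

### D. Rewiring

We now prove Theorem 1(b). Suppose it fails for $\delta$-generic networks $G_n$ of diverging size, with targets $x_n$. Passing to a subsequence, assume that $x_n\to x$ and that the frequency vectors converge to $f$. Then $f$ is a positive vector in $\mathcal L$, and $\lambda_-(f)\le x\le\lambda_+$.

Put $y=x+\epsilon/2>1$. It suffices to construct, for all large $n$, a simple strongly connected twin with $x-\epsilon/2\le\lambda\le y$. If $x-\epsilon/2>1$, take $X$ from Lemma 3 with $x_1=x-\epsilon/2$ and $x_2=y$. Its nodes keep the views they have in the network containing it. Otherwise let $X$ be empty.

**1. Dividing the nodes.** In the affine space $\mathcal L\cap\{\sum\nu=1\}$, choose a simplex with rational vertices and with $f$ in its interior. Take it so small that its vertices are positive and have $\lambda_-<y$. By Lemma 2 we may move the vertices slightly, so that they become the frequency vectors of simple admissible networks $H_1,\dots,H_J$ with $\lambda(H_l)<y$. Each $H_l$ contains every view. Their censuses form a basis of $\mathcal L$ in which $f$ has positive coordinates.

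Fix a census $\nu_0$ that exceeds the count of each view in $X$ by at least $\Delta^2$. Write

$$\nu(G_n)-\nu_0=\sum_lc_l\,\nu(H_l),\qquad k_l=\lfloor c_l/2\rfloor .$$

Then each $k_l\to\infty$, and $\nu(G_n)-\sum 2k_l\nu(H_l)$ is bounded and at least $\nu_0$. Respecting views, we can therefore divide the nodes of $G_n$ among:

- two copies of each ring $H_l\times C_{k_l}$;
- one copy of $X$;
- boundedly many *loose* nodes, as yet without links, including at least $\Delta^2$ of each view.

Call the two copies of the first ring $R'$ and $R''$.

**2. Cutting the rings.** Consider each view, and each pair of an in-stub and an out-stub of that view that have different colors. Choose a separate loose node with that view, and declare these two stubs *open*. The other stubs of the loose nodes, and the free stubs of $X$, are attached as follows.

- For an out-stub, cut a link of its color in $R''$, and join the stub to the head of that link.
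- For an in-stub, cut a link of its color in $R'$, and join the tail of that link to the stub.

In every ring, also cut one link in each strong component (of the uncut ring) that contains a cycle. All stubs that are freed by cuts and not joined are declared open.

A cycle of a ring visits every layer. So a ring over $H_l$ has at most as many such components as $H_l$ has nodes, and the number of cuts is bounded. Each layer emits links of every color and of every such component. For large $n$ we can thus place the cuts in each ring at least $\ell$ layers apart, where the constant $\ell\ge3$ is chosen in step 4.

**3. Pairing the open stubs.** Add an auxiliary vertex for each color. Let it receive the open out-stubs of that color and supply the open in-stubs. Since $\nu(G_n)\in\mathcal L$, its in- and out-degrees are equal. We claim that the enlarged network is strongly connected.

First, any two colors occur, in either prescribed order, on a walk in some admissible network. To see this, take a link of each color and unfold its surroundings into a tree, out to distance $r-1$ from its ends. Walking forward from the first link leads to a free out-stub. Walking backward from the second leads to a free in-stub. Join these stubs by a path of new nodes following a walk in $\Gamma$, and complete the partial network. The two links keep their colors.

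Each change of color along such a walk is reproduced by a loose node with two open stubs. Hence the auxiliary vertices are mutually reachable.

Next, every ring node reaches the tail of a cut link. Outside $R'$, that tail has an open out-stub. Every loose node and every node of $X$ reaches an open out-stub or $R''$. Every node of $R'$ reaches an open out-stub, a loose node or $X$. So every node reaches an auxiliary vertex. By symmetry every node is also reached from one, and the claim follows.

We use the following case of Mader's splitting theorem [15]. Let $s$ be a vertex with equal in- and out-degree, and without loops, in a strongly connected directed multigraph. Then the links at $s$ can be paired so that replacing each pair $i\to s\to j$ by $i\to j$, and deleting $s$, leaves a strongly connected multigraph. Applying this to each auxiliary vertex in turn pairs the open stubs by color. The result is a strongly connected twin of $G_n$.

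This twin is simple. Each ring node has at most one newly joined stub. A new link within a ring either restores a cut link or joins layers that are neither equal nor consecutive. Each loose node has at most one open out-stub, and its color differs from that of the node's open in-stub.

**4. The eigenvalue.** The twin contains $X$ and has $\lambda\ge1$, so $\lambda\ge x-\epsilon/2$.

For the upper bound, choose $y'<y$ larger than every $\lambda(H_l)$. On each $H_l$ choose $v$ with $0<v\le1$ and $Av\le y'v$. Put $\beta=y/y'$ and $\tau=\min(1,y-1)/\Delta$. In a ring, let $s(t)\ge0$ be the number of steps back from layer $t$ to the nearest layer containing the head of a cut link. Define

$$u=\begin{cases}(yI-A_X)^{-1}\mathbf 1&\text{on }X,\\ 1&\text{on loose nodes},\\ \tau v_i\beta^{s(t)}&\text{at the ring node }(i,t).\end{cases}$$

Heads of cut links have $u\le\tau$. Hence $Au\le yu-1+\Delta\tau\le yu$ on $X$, and $Au\le1+\Delta\tau\le y$ on loose nodes.

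Let $M=\max(1,\max_Xu)$, and choose $\ell$ with $\tau\beta^\ell\min v\ge M$. This choice does not depend on $n$. Consider a ring node $(i,t)$ and a link $i\to j$ of $H_l$. The corresponding out-neighbor of $(i,t)$ in the twin has

$$u\le\tau v_j\beta^{s(t)+1}.$$

If the link was not cut, this holds because $s(t+1)\le s(t)+1$. If it was cut, then $s(t)+1\ge\ell$ and the new neighbor has $u\le M$. Summing over $j$ gives $Au\le yu$ on the rings. Thus $\lambda\le y$, and Theorem 1 is proved. ∎

### E. The role of expansion

Our twins are built from long strips, and some loss of expansion is unavoidable. Say that a network has *expansion* $\phi\in(0,1]$ if every set $S$ of at most $N/2$ nodes has at least $\phi|S|$ out-neighbors and at least $\phi|S|$ in-neighbors outside $S$.

**Theorem 2.** *Let $G$ be a random Markovian network on a fixed pattern, with $E/N$ converging to a limit that is positive on every arc. There is a constant $C$, independent of $r$ and $\phi$, such that for each fixed $r$, with high probability, every $r$-twin of $G$ with expansion $\phi$ satisfies*

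$$\lambda\ge\lambda_C\,e^{-C/(r\phi)}.$$

*Proof.* If all out-degrees are 1, then $\lambda=\lambda_C=1$. Otherwise $\lambda_C$ tends to a limit $\bar\lambda>1$.

Put $\psi=A^r\mathbf 1$ and $\psi'=(A^T)^r\mathbf 1$, so that $\langle\psi\rangle=\langle\psi'\rangle$. Their empirical distributions converge to those of the $r$th generation sizes of two irreducible multitype branching processes. Both processes have bounded offspring and growth rate $\bar\lambda$. The means are of order $\bar\lambda^r$. Counting pairs by their last common ancestor, the second moments are $O(\sum_{t\le r}\bar\lambda^{2r-t})=O(\bar\lambda^{2r})$. So for some $B\ge1$ independent of $r$, with high probability,

$$\langle\psi\rangle\ge\lambda_C^r/B,\qquad\langle\psi^2\rangle,\ \langle\psi'^2\rangle\le B^2\langle\psi\rangle^2. \tag{9}$$

These inequalities then hold in every $r$-twin.

A twin with expansion $\phi$ is strongly connected. Let $u$ be its positive eigenvector, scaled to have median 1. Along each link $i\to j$ we have $u_j\le\lambda u_i\le\Delta u_i$. So the in-neighbors of $\{u>\Delta^t\}$ lie in $\{u>\Delta^{t-1}\}$, and the out-neighbors of $\{u<\Delta^{-t}\}$ lie in $\{u<\Delta^{1-t}\}$. By expansion, the set $S=\{\Delta^{-t}\le u\le\Delta^t\}$ misses at most $(1+\phi)^{-t}N$ nodes.

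Choose an integer $t=O(1/\phi)$ with $(1+\phi)^{-t}\le1/(16B^2)$. By (9) and the Cauchy–Schwarz inequality, at least half of the $N\langle\psi\rangle$ walks of length $r$ have both ends in $S$. Therefore

$$\lambda^rN\Delta^t\ge\sum_{i\in S}(A^ru)_i\ge\frac{N\lambda_C^r}{2B\Delta^t}.$$

Taking $r$th roots proves the theorem. ∎

## IV. Scale-free networks

We now let the degrees grow with $N$. Fix $2<\gamma<3$, an integer $d_0\ge1$, and $0<\kappa<1/(\gamma-1)$. Put $D=\lfloor N^\kappa\rfloor$. Draw degrees $d_i^{in}=d_i^{out}=d_i$ independently from $\{d_0,\dots,D\}$, with probabilities proportional to $d^{-\gamma}$. Pair the $m=\sum d_i$ out-stubs with the in-stubs uniformly at random to obtain a network $G$.

The classes are the degrees. Let $\lambda_{\min}$ be the least value of $\lambda$ among all networks with the same joint degree matrix as $G$. Put

$$p(d)=\frac{d^{1-\gamma}}{\sum_{k\ge d_0}k^{1-\gamma}},\qquad\log\lambda_*=\sum_{d\ge d_0}p(d)\log d .$$

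**Theorem 3.** *In this model, for each $\epsilon>0$, the following hold with high probability. The mean field value $\hat\lambda$ is of order $N^{\kappa(3-\gamma)}$, and both $\lambda(G)$ and $\lambda_C$ are at least $(1-\epsilon)\hat\lambda$. Moreover:*

*(a) If $\kappa>1/\gamma$, then $\lambda_{\min}\ge(1-\epsilon)\hat\lambda$.*

*(b) If $\kappa<1/\gamma$, then $|\lambda_{\min}-\lambda_*|\le\epsilon$. Some simple, strongly connected network with the joint degree matrix of $G$ has $\lambda\le\lambda_*+\epsilon$.*

For instance, $\lambda_*\approx4.5$ when $\gamma=2.5$ and $d_0=1$. In the proof we use Chernoff bounds, which also hold for sampling without replacement [16]. Estimates of random quantities are understood to hold with high probability.

### A. Lower bounds

Since $D^{\gamma-1}=o(N)$, Chebyshev's inequality shows that $\sum d_i^2$ is asymptotic to its mean, which is of order $ND^{3-\gamma}$. It also shows that degrees below $cD$ contribute a fraction $c^{3-\gamma}+o(1)$ of this sum. As $m$ is of order $N$, this gives the order of $\hat\lambda$.

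Let $U$ be the set of nodes of degree at least $cD$. If $\kappa>1/\gamma$, remove from $U$ every node that shares its degree with another node. A given node of degree at least $cD$ does so with probability $O(ND^{-\gamma})=o(1)$. By Markov's inequality, the removed nodes carry a vanishing fraction of $\sum d_i^2$. In either case, for small fixed $c$,

$$\sum_{j\in U}d_j^2\ge(1-\epsilon/2)\,m\hat\lambda .$$

Condition on the degrees. For $i\in U$, the sum $\sum_{j\in U}A_{ij}d_j$ consists of $d_i$ draws without replacement from values in $[0,D]$. Its mean is at least $(1-\epsilon/2)\hat\lambda d_i$. It falls below $(1-\epsilon)\hat\lambda d_i$ with probability $e^{-\Omega(\hat\lambda)}$. A union bound gives

$$\sum_{j\in U}A_{ij}d_j\ge(1-\epsilon)\hat\lambda\,d_i\qquad\text{for all }i\in U. \tag{10}$$

So the subnetwork on $U$ has eigenvalue at least $(1-\epsilon)\hat\lambda$. Averaging (10) over each class gives the same bound for $\lambda_C$.

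If $\kappa>1/\gamma$, each node of $U$ is a class by itself. The joint degree matrix then determines the subnetwork on $U$, which proves (a). The lower bound in (b) follows from (7) and the law of large numbers.

### B. Rewiring the hubs

Let $\kappa<1/\gamma$ and $y=\lambda_*+\epsilon$. Note that $y>d_0$. Take a large constant $Q$. Call a node a *hub* if its degree exceeds $Q$, and *light* otherwise. Put $\alpha=\sum_{d>Q}p(d)=O(Q^{2-\gamma})$. We write $o_Q(1)$ for quantities that can be made arbitrarily small by taking first $Q$ and then $N$ large.

Every class has at least a fixed positive power of $N$ nodes, and $D^2=o(m)$. Chernoff bounds therefore give the following properties.

- For every $d$, at most $2\alpha dN_d$ links go from class $d$ to hubs, and at most as many go from hubs to class $d$.
- For all $d,d'$, we have $E(d,d')\le N_dN_{d'}/9$.
- For fixed $d,d'$, we have $E(d,d')=(p(d)p(d')+o(1))m$.

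We rebuild the network in five steps.

**1. Links between hubs.** Split each hub class into two nearly equal halves. For hub classes $d,d'$, place $E(d,d')$ distinct links from the first half of class $d$ to the second half of class $d'$. The second property leaves room for them.

As in the balanced realizations of [17], we can make the degrees on each side of this bipartite graph differ by at most one. To do so, move links from nodes of high degree to nodes of low degree. Treat the pairs $(d,d')$ in turn, and always give the larger degrees to the least loaded nodes. The total loads within each half then differ by at most one. A hub of degree $d$ thus has load at most $\lceil6\alpha d\rceil\le d$.

**2. Links between hubs and light nodes.** Allot the remaining out-stubs of the hubs to light classes, as $E$ prescribes. The number $f_d$ allotted to class $d$ is of order $N$. List these stubs hub by hub, and deal them cyclically to $\lceil f_d/d\rceil$ nodes of class $d$, called *receivers*. Each receiver gets between 1 and $d$ links. There are no parallel links, because $D=o(N)$.

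In the same way, fill the remaining in-stubs of the hubs from other light nodes, called *senders*. This partial network is acyclic, and no path in it contains more than two hubs. Its free stubs lie on senders and receivers. Class $d$ has at most $5\alpha dN_d$ of them in each direction.

**3. Delay lines.** Take $\ell\ge2$ layers of $d_0$ nodes of degree $d_0$, and join each layer completely to the next, cyclically. Cut one link from the last layer to the first. This *delay line* has one free in-stub and one free out-stub, and every path between them visits at least $\ell$ nodes.

For a sender or receiver $v$, let $M(v)>Q$ be the largest degree of an adjacent hub. The free out-stubs and in-stubs from step 2 are equal in number, and we pair them arbitrarily. Connect an out-stub at $w$ to its partner at $v$ through a new delay line, with

$$\ell=2+\left\lceil\frac{2\log[M(w)M(v)]}{\log(y/d_0)}\right\rceil .$$

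Call the resulting simple network $Y_1$.

A passage from $v$ to $w$ through the partial network of step 2 has degree product at most $M(v)^2M(w)^2$. In a passage from $w$ to $v'$ through a delay line, the product of $d/y$ over the nodes of the line is at most $M(w)^{-2}M(v')^{-2}$. Every cycle either lies within a delay line or alternates between these two kinds of passage. So $\lambda(Y_1)\le y$ by (6).

It remains to bound the size of the delay lines. Up to a factor depending only on $y$ and $d_0$, their number of links is at most the sum of $\log M(v)$ over the free stubs. Put $T=Q^{2/(\gamma-2)}$. Stubs with $M(v)\le T$ contribute $O(\alpha m\log T)$. For the others, charge $v$ to its largest adjacent hub. Since $v$ has at most $2Q$ stubs, they contribute

$$O\Bigl(Q\sum_{d_i>T}d_i\log d_i\Bigr)=O\bigl(mQT^{2-\gamma}\log T\bigr)=O\bigl(mQ^{-1}\log Q\bigr).$$

Hence $Y_1$ has $o_Q(1)m$ links. In particular, enough nodes of degree $d_0$ are available.

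**4. The remaining nodes.** Let $E'$ be $E$ minus the joint degree matrix of $Y_1$. It vanishes in the rows and columns of hubs. Among light classes, $Y_1$ uses only the entries $(d,d_0)$ and $(d_0,d)$. It uses at most $5\alpha dN_d$ of each if $d\ne d_0$, and $o_Q(1)m$ of the entry $(d_0,d_0)$. For large $Q$, it follows that $E'\ge E/2$ on light classes.

Row $d$ and column $d$ of $E'$ both sum to $d$ times the number of unused nodes of degree $d$. So $E'$ is admissible for the complete pattern on $\{d_0,\dots,Q\}$, and all its entries are of order $N$. Its lower endpoint satisfies

$$\log\lambda_-\le\frac{\sum_id_i\log d_i}{(1-o_Q(1))m}=\log\lambda_*+o_Q(1).$$

By Theorem 1, $E'$ is realized by a simple, strongly connected network $Y_2$ with $\lambda(Y_2)\le y$.

**5. Connecting the parts.** Each component of $Y_1$ is strongly connected, because $d^{in}=d^{out}$. Each contains a link $i\to j$ between nodes of degree $d_0$. Take such a link $k\to l$ in $Y_2$, and replace the two links by $i\to l$ and $k\to j$. This merges the component with $Y_2$ into a simple, strongly connected network, and it preserves the joint degree matrix.

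Scale the positive eigenvectors of the two parts so that $u_j=u_l$. The exchange then leaves $Au$ unchanged, so the merged network has $\lambda\le y$. Repeating this for every component of $Y_1$ proves (b). ∎

## V. Conclusion

In undirected networks the Markovian approximation is a lower bound on $\lambda$. In large directed networks on a fixed strongly connected pattern, with every arc carrying a positive fraction of the links, the degree correlations guarantee only the interval given by (4) and (5). Holding the neighborhood trees of a random Markovian network fixed to any bounded depth does not shrink this interval.

Our networks are designed, so they do not conflict with the numerical success of the approximations in [1]. They show that this success rests on global properties of random networks. Expansion is one such property, and Theorem 2 shows how it controls $\lambda$ from below.

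Three cases remain open. Our proof gives no useful estimate of $N_0$ as a function of $r$ and $\epsilon$. We have not treated patterns that fail to be strongly connected, such as those with nodes of zero in- or out-degree. Theorem 3 does not determine $\lambda_{\min}$ at the critical cutoff $\kappa=1/\gamma$.
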